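# A Short Convergence Proof for Zeroth-Order Gradient Descent Ascent with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Liu gave complexity bounds for two zeroth-order methods, SD-ZO-SGDA and MD-ZO-SGDA, on nonconvex-strongly concave minimax problems with decision-dependent distributions. Their proofs track the distance from the dual iterate to the best response. We replace this tracking by one descent inequality for the envelope $\max_{z\in\mathcal Y}\{F(x,z)+\lambda\|y-z\|^2\}$, which serves both methods. It yields their main theorem on SD-ZO-SGDA, with the same parameters and the same iteration complexities $\mathcal O(d^3\kappa^3\epsilon^{-2})$ and $\mathcal O(d^3\kappa^3\epsilon^{-5})$. We make explicit a condition that their proof uses without stating it, namely that the dual constraint is inactive, and show that the theorem is false if this condition is simply dropped. Their complexities for MD-ZO-SGDA follow without the condition. In its constant step-size case we retune two parameters, and show that the original step-sizes do not give the claimed bound.

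**Keywords:** Zeroth-order methods, stochastic minimax problems, decision-dependent distributions, potential function.

## 1 Introduction

In pricing, routing and credit scoring, a decision changes the data on which it is judged. With two opposing decision makers, this leads to the stochastic minimax problem with decision-dependent distributions (SMDD)

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}F(x,y):=\mathbb E_{\xi\sim\mathcal D(x,y)}[f(x,y,\xi)],\tag{1}$$

where $\mathcal Y\subset\mathbb R^{d_2}$ and the map $\mathcal D$ is accessible only through samples.

Wood and Dall'Anese [14] introduce this model and treat the strongly convex-strongly concave case. Hikima and Takeda [7] analyze two-point estimators for decision-dependent minimization. Luo and Liu [11] apply such estimators to nonconvex-strongly concave SMDD, with one random direction per step (SD-ZO-SGDA, their Theorem 1) or several (MD-ZO-SGDA, their Theorem 2). For each method they derive a recursion for the distance from $y_t$ to the best response $y^*(x_t)$. They then unroll it, insert it into a descent inequality for $\Phi(x):=\max_{y\in\mathcal Y}F(x,y)$, and absorb the resulting double sums.

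This paper makes the following contributions.

- We analyze both methods as descent methods for the single function
$$W(x,y):=\max_{z\in\mathcal Y}\{F(x,z)+\lambda\|y-z\|^2\}.\tag{2}$$
One inequality for $W$ telescopes to the result. The proof needs no tracking recursion, no Lipschitz bound for $y^*$ and no smoothness bound for $\Phi$. It uses none of the lemmas of [11].

- We prove both parts of [11, Theorem 1], with the original parameters and weaker step-size restrictions. Part (i) uses the inactivity of the constraint, which is implicit in [11]. Part (ii) needs only that $\nabla_yF(x,y^*(x))$ be bounded.

- We prove [11, Theorem 2(ii)] for small $\epsilon$, with the original parameters and with neither condition. We obtain the complexities of [11, Theorem 2(i)] with a larger dual step-size and smoothing radius, assuming strong concavity at the points where the method samples.

- We show by examples that Theorems 1(i), 1(ii) and 2(i) of [11], read literally and with the uniform constants asserted in their proofs, are false. We therefore do not prove them in that literal form.

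Two lines of earlier work are closest to the argument.

**Analyses of Gradient Descent Ascent.** The tracking argument is due to Lin, Jin and Jordan [10], and Wang et al. [13] carry it over to zeroth-order methods. The potential $\Phi(x)+c\|y-y^*(x)\|^2$, used by Chen, Sun and Yin [1], avoids the unrolling but still needs separate estimates for $\Phi$ and for the motion of $y^*$. Yang et al. [15] use $\Phi+c(\Phi-F)$ when $y$ is unconstrained. Ha [6] shows that a step-size ratio of order $\kappa^2$ is necessary in their nonconvex-PŁ setting.

**Envelope Functions.** Hu et al. [8] view descent ascent as inexact descent on a function built from a partial forward-backward envelope. Ma, Xiao and Zhang [12] use $F+c\|\nabla_yF\|^2$ in the same way. Davis and Drusvyatskiy [3] use the Moreau envelope as a potential for projected stochastic methods. We borrow both ideas. The function (2) is a Moreau-type envelope in $y$ with the sign of the quadratic reversed. We are not aware of an earlier use of it for this purpose.

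Section 2 gives the assumptions and the estimators. Sections 3 and 4 treat the two methods, and Section 5 contains the counterexamples.

## 2 Preliminaries

Let $d:=d_1+d_2$, and let $\mathcal P_{\mathcal Y}$ be the Euclidean projection onto $\mathcal Y$. The methods sample at dual points within a distance $\mu_2$ of $\mathcal Y$. We fix a convex set $\mathcal Y^+$ containing all such points.

**Assumption 1.** $\Phi^*:=\inf_x\Phi(x)>-\infty$.

**Assumption 2.** For all $(x,y)$, the variance of $f(x,y,\xi)$ under $\xi\sim\mathcal D(x,y)$ is at most $\sigma^2$.

**Assumption 3.** $\nabla F$ is $L$-Lipschitz on $\mathbb R^{d_1}\times\mathcal Y^+$.

**Assumption 4.** $\mathcal Y$ is compact and convex with diameter $D>0$, and each $F(x,\cdot)$ is $\tau$-strongly concave on $\mathcal Y$.

These are the assumptions of [11], and they are in force throughout. Assumption 3 is written there for $\mathcal Y$, but it is applied at the sampled points, as it must be.

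Put $\kappa:=L/\tau\ge1$. By Danskin's theorem [2], if $\mathcal Y$ is compact, $F$ and $\nabla_xF$ are continuous, and the maximizer $y^*(x)$ is unique, then $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$. As in [11], the goal is

$$\mathcal E_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|^2=\mathcal O(\epsilon^2),\qquad 0<\epsilon\le1.$$

Hidden constants may depend on $L$, $\sigma$, $D$, $\Phi(x_0)-\Phi^*$ and the constants in the parameter choices. They do not depend on $d$, $\kappa$ or $\epsilon$.

The proof of [11, Lemma 3] also uses the co-coercivity inequality

$$\langle\nabla_yF(x,y),y^*(x)-y\rangle\ge\tfrac\tau2\|y-y^*(x)\|^2+\tfrac1{2L}\|\nabla_yF(x,y)\|^2.$$

Taking $y=y^*(x)$ shows that this requires $\nabla_yF(x,y^*(x))=0$. In the usual setting for co-coercivity, $F(x,\cdot)$ is concave and $L$-smooth on $\mathbb R^{d_2}$. Then $y^*(x)$ is a global maximizer, and comparing it with $y+\nabla_yF(x,y)/L$ gives

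$$\|\nabla_yF(x,y)\|^2\le2L\big(\Phi(x)-F(x,y)\big)\qquad\text{for all }x\in\mathbb R^{d_1},\ y\in\mathcal Y.\tag{3}$$

We call the constraint *inactive* if (3) holds, and assume this only where stated.

### 2.1 Two-Point Gradient Estimators

Let $u_1,\dots,u_m$ be independent and uniform on the unit sphere of $\mathbb R^{d_1}$, and set

$$G:=\frac1m\sum_{j=1}^m\frac{d_1}{\mu_1}\big(\hat f_j(x+\mu_1u_j,y)-\hat f_j(x,y)\big)u_j.$$

Each value $\hat f_j(\cdot)$ averages $f$ over $b$ fresh samples from the distribution at the indicated point. Define $H$ in the same way by perturbing $y$, with $d_2,\mu_2$ in place of $d_1,\mu_1$. The two estimators may share the values $\hat f_j(x,y)$, and together they cost $\mathcal O(mb)$ samples. Write

$$g:=\nabla_xF(x,y),\qquad h:=\nabla_yF(x,y),\qquad \bar G:=\mathbb EG,\qquad \bar H:=\mathbb EH,$$

$$\rho_i:=1+\frac{d_i-1}m\le d_i,\qquad \nu_i:=2L^2\mu_i^2+\frac{d_i^2}m\Big(\frac{L^2\mu_i^2}2+\frac{2\sigma^2}{b\mu_i^2}\Big).$$

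The following estimates are standard [4, 5, 7].

**Lemma 1.** For $x\in\mathbb R^{d_1}$ and $y\in\mathcal Y$,

$$\|\bar G-g\|\le L\mu_1,\qquad \mathbb E\|G\|^2\le2\rho_1\|g\|^2+\nu_1,\qquad \mathbb E\|G-g\|^2\le\frac{2d_1}m\|g\|^2+\nu_1.$$

The same bounds hold for $H$ and $h$ with index 2.

*Proof.* By the divergence theorem, $\bar G=\mathbb E\nabla_xF(x+\mu_1w,y)$ with $w$ uniform in the unit ball. This gives the first bound.

Given $u_j$, the $j$th difference has variance at most $2\sigma^2/b$, and its mean is at most $\mu_1|\langle g,u_j\rangle|+L\mu_1^2/2$ in absolute value. Since $\mathbb E\langle g,u_j\rangle^2=\|g\|^2/d_1$, each of the $m$ i.i.d. terms averaged in $G$ has second moment at most

$$M:=2d_1\|g\|^2+d_1^2\Big(\frac{L^2\mu_1^2}2+\frac{2\sigma^2}{b\mu_1^2}\Big).$$

Hence $\mathbb E\|G\|^2\le(1-\frac1m)\|\bar G\|^2+\frac Mm$ and $\mathbb E\|G-g\|^2\le L^2\mu_1^2+\frac Mm$. It remains to use $\|\bar G\|^2\le2\|g\|^2+2L^2\mu_1^2$. The argument for $H$ is identical. □

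## 3 SD-ZO-SGDA: Algorithm and Convergence Analysis

### 3.1 SD-ZO-SGDA algorithm

Start from $x_0\in\mathbb R^{d_1}$ and $y_0\in\mathcal Y$. At step $t$, form $G_t$ and $H_t$ at $(x_t,y_t)$ from fresh directions and samples, and set

$$x_{t+1}=x_t-\eta_xG_t,\qquad y_{t+1}=\mathcal P_{\mathcal Y}(y_t+\eta_yH_t).\tag{4}$$

SD-ZO-SGDA is the case $m=1$. We keep $m$ general in the lemmas so that they also serve Section 4. By Lemma 1 and induction, the iterates have finite second moments, so all expectations below are finite.

### 3.2 Convergence analysis of SD-ZO-SGDA

Let $0<\lambda\le\tau/8$. The maximand in (2) is then $\frac{3\tau}4$-strongly concave in $z$. Denote its maximizer by $\hat z$, and put

$$r:=\|y-\hat z\|,\qquad Q(x,y):=\|g\|^2+L^2r^2.$$

Comparing $\hat z$ with $y^*(x)$ gives $F(x,\hat z)+\lambda r^2\ge\Phi(x)+\lambda\|y-y^*(x)\|^2$. Since $F(x,\hat z)\le\Phi(x)$, we obtain for $y\in\mathcal Y$

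$$F(x,\hat z)\ge\Phi(x)-\tfrac\tau8r^2,\qquad\|y-y^*(x)\|\le r,\qquad\|\nabla\Phi(x)\|^2\le2Q(x,y).\tag{5}$$

It therefore suffices to bound $\bar Q:=\frac1T\sum_{t<T}\mathbb EQ(x_t,y_t)$.

**Lemma 2.** For all increments $s\in\mathbb R^{d_1}$ and $\delta\in\mathbb R^{d_2}$,

$$W(x+s,y+\delta)-W(x,y)\le\Big[\langle\nabla_xF(x,\hat z),s\rangle+\tfrac52\kappa L\|s\|^2\Big]+\lambda\Big[2\langle y-\hat z,\delta\rangle+\tfrac32\|\delta\|^2\Big].$$

*Proof.* Fix $z\in\mathcal Y$ and let $a:=\|z-\hat z\|$. By strong concavity, the maximand at $z$ is at most $W(x,y)-\frac{3\tau}8a^2$. The increments raise it by at most

$$\langle\nabla_xF(x,z),s\rangle+\tfrac L2\|s\|^2+2\lambda\langle y-z,\delta\rangle+\lambda\|\delta\|^2.$$

Replacing $z$ by $\hat z$ in this expression costs at most

$$La\|s\|+2\lambda a\|\delta\|\le\big(\tfrac\tau8+2\lambda\big)a^2+2\kappa L\|s\|^2+\tfrac\lambda2\|\delta\|^2.$$

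Since $\frac\tau8+2\lambda\le\frac{3\tau}8$, the terms in $a^2$ can be dropped. Maximize over $z$. □

**Lemma 3.** Suppose that

$$\eta_y\le\frac1{6L},\qquad\eta_x\le\min\Big\{\frac{\eta_y}{16\kappa^2},\frac1{20\kappa L\rho_1}\Big\},\tag{6}$$

and take $\lambda:=2\kappa L\eta_x/\eta_y\le\tau/8$. Then the iterates (4) satisfy

$$\frac{\mathcal E_T}2\le\bar Q\le\frac{4\Delta}{\eta_xT}+2L^2\mu_1^2+16\kappa L\beta+10\kappa L\eta_x\nu_1+24\kappa L\eta_y\Big(\nu_2+\frac1T\sum_{t<T}\mathbb Ee_t\Big),\tag{7}$$

where

$$\Delta:=\Phi(x_0)-\Phi^*+\frac{\tau D^2}8,\qquad\beta:=2\kappa L\mu_2^2,\qquad e_t:=\frac{2d_2}m\|\nabla_yF(x_t,y_t)\|^2.$$

If the constraint is inactive and $\eta_y\le1/(4Ld_2)$, then (7) holds with $e_t=0$.

*Proof.* Condition on the past and drop the index $t$. We bound the two brackets of Lemma 2 for $s=-\eta_xG$ and $\delta=y_{t+1}-y_t$.

*Descent step.* Let $p:=\nabla_xF(x,\hat z)-g$ and $q:=\bar G-g$. Then

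$$2\langle g+p,g+q\rangle=\|g\|^2+\|g+p+q\|^2-\|p\|^2-\|q\|^2\ge\|g\|^2-L^2r^2-L^2\mu_1^2.$$

By Lemma 1 and $5\kappa L\rho_1\eta_x\le\frac14$, the first bracket has expectation at most

$$\eta_x\Big(-\tfrac14\|g\|^2+\tfrac12L^2r^2+\tfrac12L^2\mu_1^2+\tfrac52\kappa L\eta_x\nu_1\Big).\tag{8}$$

*Ascent step.* The projection inequality $\langle\eta_yH-\delta,\hat z-y-\delta\rangle\le0$ bounds the second bracket by

$$-2\eta_y\langle H,\hat z-y\rangle+S,\qquad S:=2\eta_y\langle H,\delta\rangle-\tfrac12\|\delta\|^2.$$

Let $\gamma:=\Phi(x)-F(x,y)$. Strong concavity, the bias bound $L\mu_2r\le\frac\tau8r^2+\beta$, and (5) give

$$\langle\bar H,\hat z-y\rangle\ge F(x,\hat z)-F(x,y)+\tfrac{3\tau}8r^2-\beta\ge\gamma+\tfrac\tau4r^2-\beta.\tag{9}$$

To bound $S$ we separate the noise $H-h$, as in Lan [9]. Since $y+\delta\in\mathcal Y$, smoothness gives $\langle h,\delta\rangle\le\gamma+\frac L2\|\delta\|^2$. With $\eta_yL\le\frac16$, this yields

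$$S\le2\eta_y\gamma+2\eta_y\langle H-h,\delta\rangle-\tfrac13\|\delta\|^2\le2\eta_y\gamma+3\eta_y^2\|H-h\|^2.$$

Hence, by Lemma 1,

$$\mathbb ES\le2\eta_y\gamma+3\eta_y^2(\nu_2+e).\tag{10}$$

In the inactive case use $S\le2\eta_y^2\|H\|^2$ instead. Lemma 1 and (3) then give $\mathbb ES\le8\eta_y^2d_2L\gamma+2\eta_y^2\nu_2$, so (10) holds with $e=0$.

The terms in $\gamma$ from (9) and (10) cancel. Since $\lambda\eta_y=2\kappa L\eta_x$, the second bracket multiplied by $\lambda$ has expectation at most

$$\eta_x\big(-L^2r^2+4\kappa L\beta+6\kappa L\eta_y(\nu_2+e)\big).\tag{11}$$

*Summation.* In the sum of (8) and (11), the terms in $g$ and $r$ total at most $-\eta_xQ/4$. Take full expectations, sum over $t<T$, and use $W\ge\Phi^*$ and $W(x_0,y_0)\le\Phi(x_0)+\lambda D^2$. Dividing by $\eta_xT/4$ gives (7). □

**Theorem 1 (Convergence of SD-ZO-SGDA).** Let $m=1$, $\mu_1=\Theta(\epsilon)$ and $\mu_2=\Theta(\epsilon\kappa^{-1})$, and suppose that

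$$\eta_y\le\frac1{6Ld_2},\qquad\eta_x\le\min\Big\{\frac{\eta_y}{16\kappa^2},\frac1{20\kappa Ld_1}\Big\}.\tag{12}$$

(i) **Accuracy-independent step-sizes.** Suppose that the constraint is inactive, and let
$$\eta_x=\Theta(d^{-3}\kappa^{-3}),\qquad\eta_y=\Theta(d^{-2}\kappa^{-1}),\qquad b=\Theta(\kappa^2\epsilon^{-4}).$$
Then $\mathcal E_T=\mathcal O(\epsilon^2)$ for $T=\Theta(d^3\kappa^3\epsilon^{-2})$. The sample complexity is $\mathcal O(d^3\kappa^5\epsilon^{-6})$.

(ii) **Accuracy-dependent step-sizes.** Suppose that $\Gamma:=\sup_x\|\nabla_yF(x,y^*(x))\|$ is finite (it is zero if the constraint is inactive), and let
$$\eta_x=\Theta(\epsilon^3d^{-3}\kappa^{-3}),\qquad\eta_y=\Theta(\epsilon^2d^{-2}\kappa^{-1}),\qquad b=\Theta(\kappa^2\epsilon^{-2}).$$
Then $\mathcal E_T=\mathcal O((1+\Gamma^2)\epsilon^2)$ for $T=\Theta(d^3\kappa^3\epsilon^{-5})$. The sample complexity is $\mathcal O(d^3\kappa^5\epsilon^{-7})$.

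*Proof.* Condition (12) implies (6). In both cases the first three terms of (7) are $\mathcal O(\epsilon^2)$, and $\eta_x\le\eta_y$.

In case (i), $\kappa\eta_y=\mathcal O(d^{-2})$, $\nu_1+\nu_2=\mathcal O(d^2\epsilon^2)$ and $e_t=0$.

In case (ii), $\kappa\eta_y=\mathcal O(\epsilon^2d^{-2})$, $\nu_1+\nu_2=\mathcal O(d^2)$ and $e_t\le2d_2(\Gamma+LD)^2$.

Substituting into (7) proves both bounds. The number of samples is $\mathcal O(bT)$. □

**Remark 1.** The proof in [11] requires $\eta_y\le1/(6Ld_2)$ and
$$\eta_x\le\min\Big\{\frac{\eta_y}{8\sqrt{6d_1}\,\kappa^2},\frac1{144\kappa Ld_1}\Big\}.$$
These conditions imply (12).

The proof of (ii) also works unchanged for $\eta_x=\Theta(\epsilon^2d^{-3}\kappa^{-3})$ and $T=\Theta(d^3\kappa^3\epsilon^{-4})$. This lowers its sample complexity to $\mathcal O(d^3\kappa^5\epsilon^{-6})$.

In (i), condition (3) can be replaced by $\Gamma=0$ if $\eta_y\le1/(96\kappa Ld_2)$, which is compatible with the prescribed order of $\eta_y$. Indeed, (5) then gives $e_t\le2d_2Q(x_t,y_t)$, so the terms $e_t$ contribute at most $\bar Q/2$ to (7).

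## 4 MD-ZO-SGDA: Algorithm and Convergence Analysis

### 4.1 MD-ZO-SGDA algorithm

MD-ZO-SGDA is the iteration (4) with $m$ directions and $b=1$. The factor $1/m$ in $e_t$ now makes any condition on $\nabla_yF(x,y^*(x))$ unnecessary.

### 4.2 Convergence analysis of MD-ZO-SGDA

For constant step-sizes we use a sharper bound on the smoothing bias.

**Lemma 4.** If each $F(x,\cdot)$ is $\tau$-strongly concave on $\mathcal Y^+$, then Lemma 3 holds with $\beta=L\mu_2^2$.

*Proof.* The quantity $\beta$ enters only through (9). With $w$ uniform in the unit ball, $\bar H=\mathbb E\nabla_yF(x,y+\mu_2w)$. Hence

$$\langle\bar H,\hat z-y\rangle\ge\mathbb E\big[F(x,\hat z+\mu_2w)-F(x,y+\mu_2w)\big]+\tfrac\tau2r^2.$$

Since $\mathbb Ew=0$, removing each shift $\mu_2w$ changes the expectation by at most $L\mu_2^2/2$. This gives (9). □

**Theorem 2 (Convergence of MD-ZO-SGDA).** Let $b=1$ and $\mu_1=\Theta(\epsilon)$. The following hold for all sufficiently small $\epsilon$, where the threshold may also depend on $\kappa$ and on $\Gamma_0:=\|\nabla_yF(x_0,y_0)\|+LD$.

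(i) **Accuracy-independent step-sizes.** Suppose that the hypothesis of Lemma 4 and condition (6) hold, and let
$$\mu_2=\Theta(\epsilon\kappa^{-1/2}),\quad\eta_x=\Theta(\kappa^{-2}),\quad\eta_y=\Theta(1),\quad m=\Theta(d^2\kappa^2\epsilon^{-4}).$$
Then $\mathcal E_T=\mathcal O(\epsilon^2)$ for some $T=\Theta(\kappa^2\epsilon^{-2})$. The sample complexity is $\mathcal O(d^2\kappa^4\epsilon^{-6})$.

(ii) **Accuracy-dependent step-sizes.** Let
$$\mu_2=\Theta(\epsilon\kappa^{-1}),\quad\eta_x=\Theta(\epsilon^3\kappa^{-2}),\quad\eta_y=\Theta(\epsilon^2\kappa^{-1}),\quad m=\Theta(d^2\kappa^2\epsilon^{-2}).$$
Then $\mathcal E_T=\mathcal O(\epsilon^2)$ for some $T=\Theta(\kappa^2\epsilon^{-5})$. The sample complexity is $\mathcal O(d^2\kappa^4\epsilon^{-7})$.

*Proof.* In case (i), $\nu_1=\mathcal O(\epsilon^2)$ and $\nu_2=\mathcal O(\epsilon^2/\kappa)$. In case (ii), $\nu_1+\nu_2=\mathcal O(1)$, and (6) holds for small $\epsilon$. Using Lemma 4 in case (i), we find in both cases

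$$\mu_1^2+\kappa\beta+\kappa\eta_x\nu_1+\kappa\eta_y\nu_2=\mathcal O(\epsilon^2),\qquad\kappa\eta_yd_2/m=\mathcal O(\epsilon^4).\tag{13}$$

It remains to control $e_t$, for which we use $\|\nabla_yF(x_t,y_t)\|\le\Gamma_0+L\|x_t-x_0\|$. Suppose that $R:=\eta_xT\ge1$. Split each $G_j$ into its conditional mean and a martingale difference. For $t\le T$, the Cauchy–Schwarz inequality, orthogonality of martingale differences and Lemma 1 give

$$\mathbb E\|x_t-x_0\|^2\le4R^2(\bar Q+L^2\mu_1^2)+2R\eta_x(2\rho_1\bar Q+\nu_1)=\mathcal O\big(R^2(\bar Q+\epsilon^2)\big).$$

Thus (7) and (13) yield, for a constant $C$,

$$\bar Q\le C\big(R^{-1}+\epsilon^2+\epsilon^4\Gamma_0^2+\epsilon^4R^2(\bar Q+\epsilon^2)\big).$$

Take the largest $T$ with $C\epsilon^4R^2\le\frac12$. For small $\epsilon$ we have $R=\Theta(\epsilon^{-2})$, $R\ge1$ and $\epsilon\Gamma_0\le1$. Hence $\bar Q=\mathcal O(\epsilon^2)$ with $T=\Theta(\eta_x^{-1}\epsilon^{-2})$. The number of samples is $\mathcal O(mT)$. □

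**Remark 2.** Part (ii) has the parameters of [11]. Part (i) has the same batch size and complexities, but [11] takes $\eta_y=\Theta(\kappa^{-1})$ and $\mu_2=\Theta(\epsilon\kappa^{-1})$. That choice rests on [11, Lemma 4], whose bound on the second moment of the estimator tends to zero as $m\to\infty$. This cannot hold, because a second moment is at least the squared norm of the mean.

**Remark 3.** The proof of Theorem 2 uses only (6) and (13). Both can be met with $m=b=1$, the smoothing parameters of Theorem 1, $\eta_y=\Theta(\epsilon^4d^{-2}\kappa^{-3})$ and $\eta_x=\Theta(\eta_y\kappa^{-2})$. With these parameters and small $\epsilon$, SD-ZO-SGDA needs $\mathcal O(d^2\kappa^5\epsilon^{-6})$ samples under Assumptions 1–4 alone.

## 5 Counterexamples

Both examples satisfy Assumptions 1–4 with $L=2$ and $\sigma=0$. We write $\operatorname{clip}$ for the projection onto $[-1,1]$.

### 5.1 An active constraint

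Let $x\in\mathbb R$, $y=(y',y'')\in\mathcal Y=[-1,1]^2$, $A\ge2$, and

$$F(x,y)=xy'-\tfrac12\|y\|^2+Ay''.$$

Then $\tau=1$ and $\nabla\Phi(x)=\operatorname{clip}(x)$. With $u_t=(u_t',u_t'')$ uniform on the circle and $h_t=(x_t-y_t',A-y_t'')$, SD-ZO-SGDA gives

$$x_{t+1}=x_t-\eta_xy_t',\qquad y'_{t+1}=\operatorname{clip}\Big(y'_t+2\eta_y\big(\langle h_t,u_t\rangle-\tfrac{\mu_2}2\big)u_t'\Big).$$

*Constant step-sizes.* Fix $A$ and any $\eta_x,\eta_y>0$, and let $\mu_2\in[0,1]$. Near $u_t=(0,1)$ the factor $\langle h_t,u_t\rangle-\mu_2/2$ is positive, while $u_t'$ takes both signs. So, given $(x_t,y_t)$, neither $y'_{t+1}$ nor $x_{t+2}$ is almost surely constant.

It follows that $\mathbb E[\operatorname{clip}(x_{t+2})^2\mid x_t,y_t]$ is a positive continuous function of $(x_t,y_t,\mu_2)$. It equals 1 when $|x_t|\ge1+2\eta_x$, so by compactness it has a lower bound $c>0$. Therefore $\mathbb E|\nabla\Phi(x_t)|^2\ge c$ for every $t\ge2$, with $c$ independent of $b$, $\mu_1$ and $\mu_2$. Thus [11, Theorem 1(i)] fails under Assumptions 1–4 alone.

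*Accuracy-dependent step-sizes.* Start at the origin. Fix a small $\epsilon$ and the parameters of Theorem 1(ii), and let $A\to\infty$. This leaves $L$, $\tau$, $D$ and $\Phi(x_0)-\Phi^*$ unchanged.

Almost surely $y'_{t+1}\to\operatorname{sign}(u_t'u_t'')$. So for $t\ge1$, the bounded variable $x_t$ tends to a symmetric random walk with steps $\pm\eta_x$ and variance $v_t=(t-1)\eta_x^2$. Since $\operatorname{clip}(x)^2\ge x^2-x^4$, the limit of $\mathbb E|\nabla\Phi(x_t)|^2$ is at least $v_t-3v_t^2$.

As $T\eta_x^2=\Theta(\epsilon)$, the limit of $\mathcal E_T$ is $\Omega(\epsilon)$. Hence the bound $\mathcal O(\epsilon^2)$ in [11, Theorem 1(ii)] cannot hold with constants that ignore the size of $\nabla_yF$.

### 5.2 A step-size ratio of order $\kappa$

Let $F(x,y)=xy-\frac\tau2y^2$ on $\mathbb R\times[-1,1]$ with $\tau$ small, so that $\kappa=2/\tau$ and $\nabla\Phi(x)=\operatorname{clip}(x/\tau)$. Fix any $c_1,c_2>0$ and take $\eta_x=c_1\tau^2$ and $\eta_y=c_2\tau$, as in [11, Theorem 2(i)]. The step-size inequalities of that theorem hold once $m$ is large. Start at $x_0=\frac12\sqrt{\eta_x/\eta_y}=\Theta(\tau^{1/2})$ and $y_0=0$, so that $\Phi(x_0)-\Phi^*\le1$.

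Here $G=y$ and $|H-(x-\tau y)|\le\tau\mu_2/2$. As $\epsilon\to0$, the iterates therefore converge uniformly, on every finite horizon, to those of exact projected descent ascent. Without the projection, that recursion is linear with eigenvalues

$$\alpha e^{\pm i\omega}=1-\tfrac12\eta_y\tau\pm i\sqrt{\eta_x\eta_y-\tfrac14\eta_y^2\tau^2},\qquad1-\alpha=\Theta(\tau^2),\quad\omega=\Theta(\tau^{3/2}).$$

Its solution is

$$x_t=x_0\alpha^t\Big(\cos t\omega+\frac{\eta_y\tau}{2\alpha\sin\omega}\sin t\omega\Big),\qquad y_t=\frac{\eta_yx_0}{\alpha\sin\omega}\,\alpha^t\sin t\omega.$$

As $\tau\to0$, the two fractions tend to $0$ and $\frac12$ respectively. In particular $|y_t|<1$, so the projection never acts.

We have $\alpha^t\ge\tau^{1/4}$ for the first $\Theta(\kappa^2\log\kappa)$ indices. For at least half of them $|\cos t\omega|\ge\frac12$, and then $|x_t|\ge\tau$ and $|\nabla\Phi(x_t)|=1$. For $T=\Theta(\kappa^2\epsilon^{-2})$ and small $\epsilon$, it follows that $\mathcal E_T=\Omega(\epsilon^2\log\kappa)$. Thus no choice of $c_1$ and $c_2$ gives the bound [11, (28)] uniformly in $\kappa$.
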